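\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Minimax Sample Complexity and Logarithmic Iteration Complexity of Natural Policy Gradient with General Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy optimization with general parameterization in discounted Markov Decision Processes with effective horizon $h=(1-\gamma)^{-1}$. We give a first-order natural policy gradient algorithm whose last iterate is $\epsilon$-optimal, up to the usual approximation error, after $\cO(h^4\epsilon^{-2}\log^2(2h))$ transitions and $\cO(\sqrt h\log(2h/\epsilon))$ changes of the sampling policy. The corresponding bounds of Mondal and Aggarwal are $\cO(h^6\epsilon^{-2})$ and $\cO(h^3\epsilon^{-1})$, and the best later sample bound known to us is $\tilde\cO(h^5\epsilon^{-2})$. We require Fisher non-degeneracy and compatible function approximation only at policies that are at least as good as the initial one. Some such restriction is needed: we show that the customary global conditions already place every policy in the class within the approximation error of the optimum. Under our conditions, we prove that every algorithm needs $\Omega(h^4\epsilon^{-2})$ transitions, even with five parameters and a generative model. This determines the minimax dependence on $h$ and $\epsilon$ up to a factor of $\log^2h$.
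\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL), an agent must find a rewarding policy from sampled interactions with an unknown environment. When there are too many states to enumerate, it is common to fix a family of policies $\{\pi_\theta\}_{\theta\in\R^{\mathrm d}}$ and to increase the discounted return $J(\theta)$ by a policy gradient (PG) or natural policy gradient (NPG) method. Such a method pays for every transition that it observes and for every policy that it deploys. Both costs depend on the accuracy $\epsilon$ and on the effective horizon $h=(1-\gamma)^{-1}$, where $\gamma$ is the discount factor.

Although $J$ is not concave, global guarantees are available under three conditions: a regular score function, a non-degenerate Fisher matrix, and a bound $\eb$ on the transferred compatible function approximation error. The target is then an optimality gap of $\sqrt{\eb}+\epsilon$. The Accelerated NPG (ANPG) algorithm of \citet{mondal} reaches it with $\cO(h^6\epsilon^{-2})$ transitions and $\cO(h^3\epsilon^{-1})$ iterations. Those authors ask whether fewer iterations are possible at the same sample cost. More recently, \citet{cesani} showed that $\tilde\cO(h^4\epsilon^{-2})$ trajectories suffice under weak gradient domination, a consequence of the three conditions, and that $\Omega(h^2\epsilon^{-2})$ trajectories are necessary in their model. Their trajectories have mean length $h$, so the known exponents of $h$ for transitions are $5$ from above and $3$ from below. Table \ref{tab} summarizes these results, which leave the following question open.

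\begin{center}
\fbox{\parbox{0.9\linewidth}{What is the optimal horizon dependence of the sample complexity under general parameterization, and can it be attained with a number of iterations that is logarithmic in $1/\epsilon$?}}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Transitions & Iterations & Hessian-free\\ \hline
NPG$^\dagger$ \citep{liu} & $\cO(\epsilon^{-3})$ & $\cO(\epsilon^{-1})$ & Yes\\
VR-SCRN$^\dagger$ \citep{masiha22} & $\tilde\cO(\epsilon^{-2})$ & $\cO(\epsilon^{-1/2})$ & No\\
HARPG$^\dagger$ \citep{fatkhullin} & $\tilde\cO(\epsilon^{-2})$ & $\cO(\epsilon^{-2})$ & No\\
ANPG \citep{mondal} & $\cO(h^6\epsilon^{-2})$ & $\cO(h^3\epsilon^{-1})$ & Yes\\
LVR-PG$^\ddagger$ \citep{cesani} & $\tilde\cO(h^5\epsilon^{-2})$ & $\mathrm{poly}(1/\epsilon)$ & Yes\\
\textbf{OD-NPG (Theorem \ref{thm:upper})} & $\cO(h^4\epsilon^{-2}\log^2(2h))$ & $\cO(\sqrt h\log(2h/\epsilon))$ & Yes\\ \hline
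Lower bound$^\ddagger$ \citep{cesani} & $\Omega(h^3\epsilon^{-2})$ & -- & --\\
\textbf{Lower bound (Theorem \ref{thm:lower})} & $\Omega(h^4\epsilon^{-2})$ & -- & --\\ \hline
\end{tabular}
\caption{Global convergence with general parameterization, with the constants of the policy class held fixed. Only VR-SCRN assumes a bound on the variance of importance weights. $^\dagger$Horizon factors are not displayed. $^\ddagger$Proved under weak gradient domination and stated in trajectories; we have multiplied by the mean length $h$.}
\label{tab}
\end{table}

\subsection{Our Contributions and Challenges}

We answer the question with the three results below.

$\bullet$ If the three conditions hold on all of $\R^{\mathrm d}$, as in \citet{mondal}, then every $\theta$ is already $\sqrt{\eb}$-optimal (Proposition \ref{prop:global}). We therefore impose the last two only on the set $\Theta_0=\{\theta:J(\theta)\ge J(\theta_0)\}$, where $\theta_0$ is the initial parameter.

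$\bullet$ Under these weaker conditions, our Online-Direction NPG (OD-NPG) algorithm uses $\cO(h^4\epsilon^{-2}\log^2(2h))$ transitions and $\cO(\sqrt h\log(2h/\epsilon))$ iterations (Theorem \ref{thm:upper}). The guarantee holds for the last iterate.

$\bullet$ Under the same conditions, every algorithm needs $\Omega(h^4\epsilon^{-2})$ transitions (Theorem \ref{thm:lower}). Thus the exponent of $h$ is $4$, whereas it is $3$ in the tabular minimax rate.

Two difficulties shape the algorithm. First, the natural gradient $\omega^*_\theta$ can change completely over a distance of $h^{-1/2}$. One accurate Monte Carlo estimate of it costs $h^4\epsilon^{-2}$ transitions, so we cannot afford to keep such an estimate up to date. We instead use $u(\theta)$, the mean score under the optimal policy. This vector is Lipschitz with a constant that does not involve $h$, and its inner product with $\omega^*_\theta$ dominates the optimality gap. It cannot be observed, but an online learner can compete with it. Second, our conditions say nothing outside $\Theta_0$, and a single noisy step from $\theta_0$ may leave that set. We first earn a small margin by a monotone procedure, and then double the step size whenever the margin has doubled.

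The lower bound exploits the same length scale. Over $h$ steps, the average action reveals the policy to accuracy $h^{-1/2}$. This lets the environment hide all improving policies in one of about $h$ thin ellipsoids. The delicate part is to make the compatible function approximation error small throughout the ellipsoid.

\subsection{Related Works}

$\bullet$ \textbf{General Parameterization:} The transferred approximation error is due to \citet{agarwal21}. \citet{liu} combined it with Fisher non-degeneracy, and \citet{ding} derived gradient domination from the two. Our Lemma \ref{lem:dom} restates their argument. Besides the works in Table \ref{tab}, \citet{feng} obtain an $\cO(\epsilon^{-2})$ last-iterate bound with Hessian-aided momentum. These analyses invoke the conditions at the parameters they visit, so their rates remain the natural benchmarks despite Proposition \ref{prop:global}. A local form of gradient domination is studied for generic stochastic optimization by \citet{masiha24}.

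$\bullet$ \textbf{Structured Policy Classes:} The tabular minimax rate is $\tilde\Theta(|\mathcal S||\mathcal A|h^3\epsilon^{-2})$ \citep{azar}. Our hard instances borrow the slowly absorbing states of that work. Near-minimax bounds for tabular NPG are studied by \citet{barua}. Logarithmic iteration complexity is known for tabular policies \citep{xiao}, log-linear policies \citep{yuan} and Bregman-projected policies \citep{alfano}. Those results use mirror descent structure and distribution mismatch coefficients, which are not available here.

$\bullet$ \textbf{Algorithmic Tools:} Choosing update directions by online learning is the idea of \citet{cutkosky}, and our regret calculation is that of \citet{zinkevich} for a moving comparator. Our contribution there is to apply these in the Fisher geometry with the comparator $u(\theta)$. Our warm-up is a normalized SPIDER epoch \citep{fang}. The inverse Fisher estimator combines a stochastic Neumann series \citep{lissa} with random truncation \citep{rhee}. \citet{zhang} control importance weights by limiting the change in the parameter. \citet{metelli} and \citet{lin} use such weights to make several updates from the data of one policy.

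\section{Problem Formulation}

Let $(\mathcal S,\mathcal A,r,P,\gamma,\rho)$ be a Markov Decision Process (MDP) with rewards $r(s,a)\in[0,1]$, transition kernel $P$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. The available actions may depend on the state. For a policy $\pi$, let $V^\pi$ and $Q^\pi$ be its discounted value functions and let $A^\pi=Q^\pi-V^\pi$. Its return and occupancy measure are
\[
J^\pi=\E_{s\sim\rho}V^\pi(s)\in[0,h],\qquad
\nu^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a\mid\rho,\pi).
\]
Fix an optimal policy $\pi^*$, with return $J^*$ and occupancy measure $\nu^*$.

The learner is given positive, differentiable policies $\{\pi_\theta\}_{\theta\in\R^{\mathrm d}}$ and a starting point $\theta_0$. It seeks to maximize $J(\theta)=J^{\pi_\theta}$. The score, the Fisher matrix and the natural gradient are
\[
\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s),\qquad
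F(\theta)=\E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^{\top}],\qquad
\omega^*_\theta=F(\theta)^\dagger\nabla J(\theta).
\]

The \emph{sample complexity} is the expected number of observed transitions. An \emph{iteration} is a period in which all data are collected by one fixed policy, and the \emph{iteration complexity} is the number of such periods. For ANPG, this is the length of the outer loop, which is the quantity reported by \citet{mondal}. Both ANPG and our algorithm perform many vector updates within an iteration.

\section{Algorithm}

The algorithm uses three constants $\kappa,\sigma,L$ and a scaling of $\theta$, all specified in Section \ref{sec:analysis}. It also uses the radius $\tau=1/(4\sqrt h)$.

We begin with the estimators. Let $\phi$ denote the parameter of the current sampling policy. To draw a \emph{trajectory}, sample $T\ge1$ with $\Pr(T>t)=\gamma^t$, and run $\pi_\phi$ for $T$ steps from $s_0\sim\rho$. For $x\in\R^{\mathrm d}$, put
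\[
R=\sum_{t<T}r(s_t,a_t),\qquad
\Psi_x=\sum_{t<T}\psi_x(s_t,a_t),\qquad
w_x=\prod_{t<T}\frac{\pi_x(a_t|s_t)}{\pi_\phi(a_t|s_t)}.
\]
The trajectory gives the estimates
\begin{equation}\label{eq:est}
\hat g(x)=w_xR\,\Psi_x,\qquad
\hat F(x)=w_x\,\psi_x(s_{T-1},a_{T-1})\psi_x(s_{T-1},a_{T-1})^\top .
\end{equation}
To estimate $F(x)^{-1}$, let $q=1-1/(10\kappa^2)$ and sample $N\ge0$ with $\Pr(N\ge j)=q^j$. Form $\hat F_1(x),\dots,\hat F_N(x)$ from fresh trajectories, and define the random linear map
\begin{equation}\label{eq:inv}
\hat P(x)z=\frac1{5\kappa}\sum_{j=0}^Nq^{-j}z^{(j)},\qquad
z^{(0)}=z,\quad z^{(j)}=\Big(I-\frac{\hat F_j(x)}{5\kappa}\Big)z^{(j-1)}.
\end{equation}
Each $\hat F_j$ has rank at most one, so no matrix is ever formed.

\begin{algorithm}[t]
\caption{Online-Direction Natural Policy Gradient (OD-NPG)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$ and $\epsilon\in(0,h]$
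\State $K\gets\min\{k:(4/5)^kh\le\epsilon/11\}$, \ $M\gets\lceil\log_2(2\kappa/\tau)\rceil$
\For{$k=1,\dots,K$} \Comment{Outer loop}
\State $\zeta_k\gets(4/5)^kh$, \ $p_k\gets\frac18(4/5)^{3(K-k)/2}$
\State $x\gets\textsc{WarmUp}(\theta_{k-1},\zeta_k,p_k)$
\For{$i=M,M-1,\dots,0$} \Comment{Inner loop}
\State $x\gets\textsc{Climb}(x,2^{-i},\zeta_k,p_k/(M+1))$
\EndFor
\State Draw $\lceil256h^2/(p_k\zeta_k^2)\rceil$ trajectories from each of $\pi_x$ and $\pi_{\theta_{k-1}}$
\State $\hat S\gets(\text{mean of $R$ under }\pi_x)-(\text{mean of $R$ under }\pi_{\theta_{k-1}})$
\State $\theta_k\gets x$ if $\hat S\ge\zeta_k/8$, and $\theta_k\gets\theta_{k-1}$ otherwise
\EndFor
\State \textbf{Output:} $\theta_K$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Subroutines (every trajectory is freshly drawn from $\pi_\phi$)}\label{alg:sub}
\begin{algorithmic}[1]
\Procedure{WarmUp}{$x_0,\zeta,p$}
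\State $\phi\gets x_0$, \ $\lambda\gets\zeta/(6\kappa)$, \ $m\gets\lceil\tau L/\lambda\rceil$
\State $g_0\gets$ mean of $\hat g(x_0)$ over $\lceil2\sigma^2/(p\lambda^2)\rceil$ trajectories
\For{$t=0,\dots,m-1$}
\If{$\|g_t\|<2\lambda$} \Return $x_t$ \EndIf
\State $x_{t+1}\gets x_t+(\tau/m)\,g_t/\|g_t\|$
\State $g_{t+1}\gets g_t+{}$mean of $\hat g(x_{t+1})-\hat g(x_t)$ over $\lceil2m/p\rceil$ trajectories
\EndFor
\State \Return $x_m$
\EndProcedure
\Statex
\Procedure{Climb}{$x_0,\alpha,\zeta,p$}
\State $H\gets\lceil10^6\kappa^3\sigma^2/(p\zeta^2)\rceil$, \ $\eta\gets\alpha/H$, \ $\beta\gets\frac{3}{2\kappa\sigma}\sqrt{\kappa p/H}$
\State $\phi\gets x_0$, \ $v_0\gets0$
\For{$t=0,\dots,H-1$}
\If{$\|x_t-\phi\|>\tau$} $\phi\gets x_t$ \Comment{A new iteration begins} \EndIf
\State Draw $\hat P(x_t)$ and $\hat g(x_t)$ independently
\State $y_t\gets\hat P(x_t)v_t$, \ $z_t\gets\hat P(x_t)\hat g(x_t)$
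\If{$\sum_{i\le t}\|y_i\|>8\kappa H$} \Return $x_0$ \Comment{Path length cap} \EndIf
\State $x_{t+1}\gets x_t+\eta y_t$
\State $v_{t+1}\gets$ projection of $v_t+\beta z_t$ onto the unit ball
\EndFor
\State \Return $x_H$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The \emph{outer loop} of Algorithm \ref{alg:main} runs through geometrically decreasing accuracy levels $\zeta_k$. Stage $k$ builds a candidate and keeps it only if a Monte Carlo test indicates an improvement. The candidate comes from the subroutines in Algorithm \ref{alg:sub}. \textsc{WarmUp} makes a short monotone move. The \emph{inner loop} then calls \textsc{Climb} with doubling scales $\alpha$. Within \textsc{Climb}, the vector $v_t$ performs online gradient ascent on the payoffs $v\mapsto\ip{v}{\omega^*_{x_t}}$, and the parameter moves along an estimate of $F(x_t)^{-1}v_t$. Since $\ip{\nabla J}{F^{-1}v}=\ip{v}{\omega^*}$, the payoff of the online learner is exactly the rate at which $J$ increases.

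\section{Sample Complexity Analysis}\label{sec:analysis}

Recall that $\Theta_0=\{\theta:J(\theta)\ge J(\theta_0)\}$. We make three assumptions.

\begin{assumption}\label{as:score}
For all $\theta,\theta'\in\R^{\mathrm d}$ and all $(s,a)$, we have $\|\psi_\theta(s,a)\|\le G$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le B\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}\label{as:bias}
For all $\theta\in\Theta_0$, we have
$\E_{(s,a)\sim\nu^*}\big[(hA^{\pi_\theta}(s,a)-\ip{\omega^*_\theta}{\psi_\theta(s,a)})^2\big]\le\eb$.
\end{assumption}

\begin{assumption}\label{as:fisher}
There is $\mu_F>0$ such that $F(\theta)\succeq\mu_FI$ for all $\theta\in\Theta_0$.
\end{assumption}

With $\R^{\mathrm d}$ in place of $\Theta_0$, these are the assumptions of \citet{mondal}.\footnote{Their definition of the approximation error has a factor $\frac12$, which is omitted in step (d) of the proof of their Lemma 3. Our $\eb$ is the quantity used in that step, so the two error floors agree.} Define
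\[
\kappa=\max\{G^2,B\}/\mu_F.
\]
Multiplying the parameter by $\max\{G,\sqrt B\}$ changes neither $\kappa$ nor $\ip{\omega^*_\theta}{\psi_\theta}$. For the algorithm and its analysis we may therefore assume that $G=B=1$ and $\mu_F=1/\kappa$. Then $F\preceq I$, so $\kappa\ge1$. From now on, $\cO(\cdot)$ hides only absolute constants.

The first two lemmas describe the estimators. In particular, they show that no separate assumption on the importance weights is needed.

\begin{lemma}\label{lem:est}
There is an absolute constant $C_0\ge1$ such that the following holds under Assumption \ref{as:score}, with $\sigma^2=C_0h^3$ and $L=C_0h^2$. If $x$ and $x'$ are within distance $\tau$ of $\phi$, then $\E\hat g(x)=\nabla J(x)$, $\E\hat F(x)=F(x)$, and
\[
\E\|\hat F(x)\|^2\le5,\qquad \E\|\hat g(x)\|^2\le\sigma^2,\qquad
\E\|\hat g(x)-\hat g(x')\|^2\le L^2\|x-x'\|^2 .
\]
In the last bound, both estimates use the same trajectory. Consequently, $\|\nabla J\|\le\sigma$ and $\nabla J$ is $L$-Lipschitz on $\R^{\mathrm d}$.
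\end{lemma}

\begin{lemma}\label{lem:inv}
Let Assumptions \ref{as:score} and \ref{as:fisher} hold. If $x\in\Theta_0$ and $\|x-\phi\|\le\tau$, then for every $z\in\R^{\mathrm d}$,
\[
\E[\hat P(x)z]=F(x)^{-1}z,\qquad \E\|\hat P(x)z\|^2\le16\kappa^2\|z\|^2 .
\]
\end{lemma}

Next, define the excess gap and the comparator
\[
\Delta(\theta)=J^*-\sqrt{\eb}-J(\theta),\qquad u(\theta)=\E_{\nu^*}[\psi_\theta].
\]
The measure $\nu^*$ does not depend on $\theta$. Hence $\|u(\theta)\|\le1$ and $u$ is $1$-Lipschitz, whatever the horizon.

\begin{lemma}\label{lem:dom}
Under Assumptions \ref{as:score}--\ref{as:fisher}, every $\theta\in\Theta_0$ satisfies
$\Delta(\theta)\le\ip{u(\theta)}{\omega^*_\theta}\le\kappa\|\nabla J(\theta)\|$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:pdl} gives $J^*-J(\theta)-\ip{u(\theta)}{\omega^*_\theta}=\E_{\nu^*}[hA^{\pi_\theta}-\ip{\omega_\theta^*}{\psi_\theta}]$. By Jensen's inequality, this is at most $\sqrt{\eb}$. The second claim follows from $\|F(\theta)^{-1}\|\le\kappa$.
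\end{proof}

We can now explain why we do not state the assumptions globally.

\begin{proposition}\label{prop:global}
If Assumptions \ref{as:score}--\ref{as:fisher} hold with $\R^{\mathrm d}$ in place of $\Theta_0$, then $J^*-J(\theta)\le\sqrt{\eb}$ for every $\theta\in\R^{\mathrm d}$.
\end{proposition}

\begin{proof}
Run gradient \emph{descent} $x_{i+1}=x_i-\nabla J(x_i)/L$ from $x_0=\theta$. Smoothness gives $J(x_{i+1})\le J(x_i)-\|\nabla J(x_i)\|^2/(2L)$. Since $J\ge0$, the gradients tend to zero. The proof of Lemma \ref{lem:dom} now applies everywhere, so $\Delta(\theta)\le\Delta(x_i)\le\kappa\|\nabla J(x_i)\|\to0$.
\end{proof}

Thus the global assumptions allow a learner to return $\theta_0$ without sampling. Theorem \ref{thm:lower} will show that our assumptions do not.

\subsection{Outer Loop Analysis}

Call stage $k$ \emph{active} if $\theta_{k-1}\in\Theta_0$ and $\Delta(\theta_{k-1})\ge\zeta_k$. The algorithm does not know which stages are active. Because of the acceptance test, it only needs good candidates in those stages. We write $t_+=\max\{t,0\}$.

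\begin{lemma}\label{lem:outer}
Suppose that in every active stage $k$, the candidate $x$ satisfies $J(x)\ge J(\theta_{k-1})+\zeta_k/4$ with probability at least $1-5p_k$, conditionally on the earlier stages. Then $\E[\Delta(\theta_K)_+]\le11\zeta_K\le\epsilon$.
\end{lemma}

A failure in stage $k$ costs $\cO(\zeta_k)$ in value, and the stage will use a number of samples proportional to $1/(p_k\zeta_k^2)$. With $p_k=\frac18(\zeta_K/\zeta_k)^{3/2}$, both $\sum_kp_k\zeta_k$ and $\sum_k1/(p_k\zeta_k^2)$ are dominated by their last terms. This keeps $\log(1/\epsilon)$ out of the sample complexity.

\subsection{Inner Loop Analysis}

In the next two lemmas, Assumptions \ref{as:score}--\ref{as:fisher} hold, $\zeta\in(0,h]$ and $p\in(0,1)$. We fix $\bar\theta\in\Theta_0$ with $\Delta(\bar\theta)\ge\zeta$. The first lemma creates a margin above $J(\bar\theta)$.

\begin{lemma}\label{lem:warm}
With probability at least $1-p$, the output $x$ of $\textsc{WarmUp}(\bar\theta,\zeta,p)$ satisfies $J(x)\ge J(\bar\theta)+\tau\zeta/(12\kappa)$.
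\end{lemma}

This gain is smaller than the one required by Lemma \ref{lem:outer} by a factor of order $\kappa\sqrt h$. Repeating the warm-up would therefore lead to $h^{9/2}\epsilon^{-2}$ transitions. The second lemma doubles the margin at a cost that does not depend on its size.

\begin{lemma}\label{lem:climb}
Let $\alpha\in(0,1]$ and $J(x_0)\ge J(\bar\theta)+\alpha\zeta/8$. With probability at least $1-4p$, the output $x$ of $\textsc{Climb}(x_0,\alpha,\zeta,p)$ satisfies $J(x)\ge J(\bar\theta)+\alpha\zeta/4$.
\end{lemma}

To see the idea, note that $u(x_t)$ travels a distance of $\cO(\kappa)$ during the call. The regret of $v_t$ against $u(x_t)$ is therefore $\cO(\kappa^{3/2}\sigma\sqrt{H/p})$ on every time interval. After multiplication by $\eta$, this is less than the initial margin, so the iterates stay in $\Theta_0$. There, Lemma \ref{lem:dom} guarantees a large payoff for the comparator.

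\subsection{Final Result}

Combining the two analyses gives our upper bound.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:score}--\ref{as:fisher} hold, and let $\epsilon\in(0,h]$. The output of Algorithm \ref{alg:main} satisfies $\E[\Delta(\theta_K)_+]\le\epsilon$. In particular,
\[
J^*-\E[J(\theta_K)]\le\sqrt{\eb}+\epsilon .
\]
The sample complexity and the iteration complexity are, respectively,
\[
\cO\left(\frac{\kappa^5}{(1-\gamma)^4\epsilon^2}\log^2\frac{2\kappa}{1-\gamma}\right)
\qquad\text{and}\qquad
\cO\left(\frac{\kappa}{\sqrt{1-\gamma}}\log\frac{2}{(1-\gamma)\epsilon}\right).
\]
The bound on the iterations holds on every run.
\end{theorem}

The next theorem shows that no algorithm can lower the exponent of $h$ or of $1/\epsilon$ in the sample complexity. It allows a generative model, which returns a draw from $P(\cdot|s,a)$ for any requested pair $(s,a)$.

\begin{theorem}\label{thm:lower}
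There are absolute constants $G,B,h_0,c_0,c_1>0$ with the following property. For all $h\ge h_0$ and $0<\epsilon\le c_0h$, there is a finite family of finite MDPs, differing only in their transition kernels, and a common policy class with $\mathrm d=5$ and $\theta_0=0$, such that:
\begin{enumerate}
\item[(a)] Every member satisfies Assumptions \ref{as:score}--\ref{as:fisher} with constants $G$, $B$, $\mu_F=1/4$ and $\eb=\epsilon^2$.
\item[(b)] Suppose that an algorithm with a generative model returns, on every member, a policy $\hat\pi$ with $J^*-\E[J^{\hat\pi}]\le\sqrt{\eb}+\epsilon$. Then its expected number of samples is at least $c_1(1-\gamma)^{-4}\epsilon^{-2}$ on some member. This holds even if $\hat\pi$ may lie outside the policy class.
\end{enumerate}
\end{theorem}

We add three comments. First, unlike the bound for ANPG, Theorem \ref{thm:upper} contains neither an explicit factor of $\mathrm d$ nor the Kullback--Leibler divergence between $\pi^*$ and $\pi_{\theta_0}$. The algorithm does not need to know $\eb$. Second, OD-NPG computes likelihood ratios and evaluates scores at parameters that it does not deploy, which ANPG does not do. The logarithmic bound counts deployments, while the computational work remains proportional to the number of samples. Third, Theorem \ref{thm:lower} is consistent with the tabular rate because its state space grows with $h$. It concerns exactly the class covered by Theorem \ref{thm:upper}. It does not exclude better rates when the assumptions hold on a set much larger than $\Theta_0$.

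\section{Conclusion}

We have shown that the standard conditions for global convergence with general parameterization are degenerate when imposed on all of $\R^{\mathrm d}$. When they are imposed on the policies that are at least as good as the initial one, the minimax sample complexity is $(1-\gamma)^{-4}\epsilon^{-2}$, up to a squared logarithm of the horizon and the constants of the policy class. A first-order method attains this rate with a number of iterations that is logarithmic in $1/\epsilon$.

It remains open whether the squared logarithm can be removed and what the optimal dependence on $\kappa$ is. We also do not know whether the factor $\sqrt h$ in the iteration complexity is necessary.

\appendix

\section{Proof of Lemma \ref{lem:est}}

Write $\E_x$ for the expectation over a trajectory of $\pi_x$. Given $T$, the weight $w_x$ is the likelihood ratio of $\E_x$ with respect to $\E_\phi$. Since $\Pr(T>t)=\gamma^t$, we have $J(x)=\sum_{t\ge1}\Pr(T=t)\E_x[R\mid T=t]$. The gradient of the $t$th conditional expectation is $\E_x[R\Psi_x\mid T=t]$, whose norm is at most $t^2$. Termwise differentiation is thus valid, and it gives $\nabla J(x)=\E_x[R\Psi_x]=\E_\phi\hat g(x)$. Under $\E_x$, the pair $(s_{T-1},a_{T-1})$ has law $\nu^{\pi_x}$, so $\E_\phi\hat F(x)=F(x)$.

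Write one factor of $w_x$ as $1+y$. Given the past and the current state, $y$ has mean zero under $\pi_\phi$. Also $|\log(1+y)|\le\tau\le1/4$, so $|y|\le2\tau\le1$. The conditional mean of $(1+y)^3$ is therefore at most $1+4(2\tau)^2=1+1/h$. It follows that $\E_\phi[w_x^3\mid T]\le e^{T/h}$. For any function $Y$ of the trajectory, the Cauchy--Schwarz inequality applied to $w_x^{3/2}\cdot w_x^{1/2}Y^2$ yields
\begin{equation}\label{eq:cs}
\E_\phi[w_x^2Y^2\mid T]\le e^{T/(2h)}\big(\E_x[Y^4\mid T]\big)^{1/2}.
\end{equation}
From $\Pr(T=t)\le h^{-1}e^{-(t-1)/h}$ and $e^s-1\ge se^{s/2}$ for $s\ge0$, we get
\begin{equation}\label{eq:geo}
\E e^{T/(2h)}\le\frac{e^{1/h}}{h(e^{1/(2h)}-1)}\le2e^{3/4}<5,\qquad
\E[T^je^{T/(2h)}]=\cO(h^j)\quad(j=3,4).
\end{equation}
Under $\E_x$ and given $T$, the vector $\Psi_x$ is a sum of $T$ martingale differences of norm at most one. Lemma \ref{lem:mart}(b) gives $\E_x[\|\Psi_x\|^j\mid T]=\cO(T^{j/2})$ for $j\le8$.

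Taking $Y=1$ in \eqref{eq:cs} shows that $\E\|\hat F(x)\|^2\le5$. Taking $Y=T\|\Psi_x\|$ and using $R\le T$ shows that $\E\|\hat g(x)\|^2=\cO(h^3)$.

For the third bound, fix a trajectory. We have $\nabla w_x=w_x\Psi_x$, and $x\mapsto\Psi_x$ is $T$-Lipschitz. With $x_s=x+s(x'-x)$, this gives
\[
\|\hat g(x)-\hat g(x')\|\le\|x-x'\|\int_0^1w_{x_s}T\big(\|\Psi_{x_s}\|^2+T\big)\,ds .
\]
Each $x_s$ is within $\tau$ of $\phi$. By \eqref{eq:cs} and \eqref{eq:geo}, the integrand has second moment $\cO(h^4)$. Jensen's inequality gives the claim.

Finally, $\phi$ is arbitrary. Taking means shows that $\|\nabla J\|\le\sigma$ and that $\nabla J$ is $L$-Lipschitz on every ball of radius $\tau$, and hence on $\R^{\mathrm d}$. \qed

\section{Proof of Lemma \ref{lem:inv}}

By Lemma \ref{lem:est} and Assumption \ref{as:fisher}, every fixed vector $z$ satisfies
\[
\E\Big\|\Big(I-\frac{\hat F(x)}{5\kappa}\Big)z\Big\|^2
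\le\Big(1-\frac2{5\kappa^2}+\frac5{25\kappa^2}\Big)\|z\|^2\le q^2\|z\|^2 .
\]
We may regard $z^{(j)}$ as defined for all $j$, independently of $N$. Then $\E\|z^{(j)}\|^2\le q^{2j}\|z\|^2$. The vector $\mathbf 1\{N\ge j\}q^{-j}z^{(j)}$ thus has $L^2$ norm at most $q^{j/2}\|z\|$, and its mean is $(I-F(x)/(5\kappa))^jz$. The means sum to $5\kappa F(x)^{-1}z$. The norms sum to at most $\|z\|/(1-\sqrt q)\le20\kappa^2\|z\|$. Dividing by $5\kappa$ proves both claims. \qed

\section{Proof of Lemma \ref{lem:outer}}

In stage $k$, let $S=J(x)-J(\theta_{k-1})$ and $e_k=\hat S-S$. Since $\E R^2\le\E T^2\le2h^2$, we have $\E e_k^2\le p_k\zeta_k^2/64$. Say that stage $k$ \emph{fails} if $|e_k|>\zeta_k/8$, or if it is active and $S<\zeta_k/4$. By Chebyshev's inequality and the hypothesis, it fails with probability at most $6p_k$.

We claim that if none of the stages $1,\dots,k$ fails, then $\theta_k\in\Theta_0$ and $\Delta(\theta_k)\le\zeta_k$. This is true for $k=0$, with $\zeta_0=h$. In a stage that does not fail, acceptance implies $S\ge0$, so $J(\theta_k)\ge J(\theta_{k-1})$. This proves the induction step if $\Delta(\theta_{k-1})<\zeta_k$. Otherwise the stage is active, so $S\ge\zeta_k/4$ and the candidate is accepted. Then $\Delta(\theta_k)\le\zeta_{k-1}-\zeta_k/4=\zeta_k$.

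Let $D_k=(J(\theta_{k-1})-J(\theta_k))_+$. If $D_k>0$, a worse candidate was accepted, so $e_k\ge\zeta_k/8+D_k$. Hence $D_k\le8e_k^2/\zeta_k$ always holds, and $\E D_k\le p_k\zeta_k/8$. Considering the first stage that fails, if there is one, we obtain
\[
\Delta(\theta_K)_+\le\zeta_K+\sum_{k=1}^K\zeta_{k-1}\mathbf 1\{\text{stage $k$ fails}\}+\sum_{k=1}^KD_k .
\]
Since $6\cdot\frac54+\frac18\le8$, taking expectations gives
\[
\E[\Delta(\theta_K)_+]\le\zeta_K+8\sum_{k=1}^Kp_k\zeta_k\le\zeta_K\Big(1+\sum_{j\ge0}(4/5)^{j/2}\Big)\le11\zeta_K .
\]
\qed

\section{Proof of Lemma \ref{lem:warm}}

All iterates are within $\tau$ of $\phi=\bar\theta$, so Lemma \ref{lem:est} applies. The step length $\ell=\tau/m$ satisfies $L\ell\le\lambda$. The errors $g_t-\nabla J(x_t)$, frozen when the procedure returns, form a martingale. Its final second moment is at most
\[
\frac{p\lambda^2}2+m\cdot\frac{L^2\ell^2}{2m/p}\le p\lambda^2 .
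\]
By Lemma \ref{lem:mart}(a), all errors have norm at most $\lambda$ with probability at least $1-p$. On this event, each executed step satisfies
\[
J(x_{t+1})-J(x_t)\ge\ell(\|g_t\|-\lambda)-L\ell^2/2\ge\ell\lambda/2 .
\]
In particular, all iterates lie in $\Theta_0$. If all $m$ steps are executed, the total gain is at least $\tau\lambda/2=\tau\zeta/(12\kappa)$. If the procedure returns early at $x_t$, then $\|\nabla J(x_t)\|\le3\lambda$. Lemma \ref{lem:dom} then gives $\Delta(x_t)\le3\kappa\lambda=\zeta/2$, so the gain is at least $\zeta/2\ge\tau\zeta/(12\kappa)$. \qed

\section{Proof of Lemma \ref{lem:climb}}

We analyze the recursion without the path length cap, and check at the end that the cap is not reached. Put
\[
S_t=J(x_t)-J(\bar\theta),\qquad u_t=u(x_t),\qquad \omega_t=\omega^*_{x_t},\qquad D_t=\|v_t-u_t\|^2\in[0,4].
\]
Let $\Sigma=4\kappa\sigma$, so that $\beta=6\Sigma^{-1}\sqrt{\kappa p/H}$. Let $t_*$ be the first $t\le H$ with $S_t<0$, and set $t_*=H$ if there is none. Write $\E_t$ for the expectation given the history before step $t$. For $t<t_*$ we have $x_t\in\Theta_0$, so Lemmas \ref{lem:est}--\ref{lem:dom} give
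\begin{equation}\label{eq:mom}
\E_ty_t=F(x_t)^{-1}v_t,\quad \E_t\|y_t\|^2\le16\kappa^2,\quad
\E_tz_t=\omega_t,\quad \E_t\|z_t\|^2\le\Sigma^2,\quad
\ip{u_t}{\omega_t}\ge\zeta-S_t .
\end{equation}

\paragraph{One step.} The vector $u_t$ lies in the unit ball, and $\|u_{t+1}-u_t\|\le\eta\|y_t\|$. Since projection is non-expansive,
\[
D_{t+1}\le\|v_{t+1}-u_t\|^2+4\eta\|y_t\|
\le D_t+2\beta\ip{z_t}{v_t-u_t}+\beta^2\|z_t\|^2+4\eta\|y_t\| .
\]
Smoothness gives $S_{t+1}-S_t\ge\eta\ip{\nabla J(x_t)}{y_t}-L\eta^2\|y_t\|^2/2$. Define
\[
\xi_t=\ip{\nabla J(x_t)}{y_t}-\ip{z_t}{v_t-u_t}-\ip{u_t}{\omega_t}.
\]
For $t<t_*$, \eqref{eq:mom} and the symmetry of $F(x_t)$ imply $\E_t\xi_t=0$ and $\E_t\xi_t^2\le(4\kappa\sigma+2\Sigma)^2=9\Sigma^2$. Combining the inequalities above, for $t<t_*$,
\begin{equation}\label{eq:step}
\frac{S_{t+1}-S_t}\eta\ge\zeta-S_t+\xi_t+\frac{D_{t+1}-D_t}{2\beta}
-\frac\beta2\|z_t\|^2-\frac{2\eta}\beta\|y_t\|-\frac{L\eta}2\|y_t\|^2 .
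\end{equation}

\paragraph{All time intervals.} Each of the following four inequalities fails with probability at most $p$:
\begin{equation}\label{eq:events}
\begin{aligned}
&\max_{l\le t_*}\Big|\sum_{t<l}\xi_t\Big|\le3\Sigma\sqrt{H/p},
&\qquad&\sum_{t<t_*}\|z_t\|^2\le\Sigma^2H/p,\\
&\sum_{t<t_*}\|y_t\|^2\le16\kappa^2H/p,
&&\sum_{t<t_*}\|y_t\|\le8\kappa H .
\end{aligned}
\end{equation}
The first follows from Lemma \ref{lem:mart}(a), and the next two from Markov's inequality. For the last, note that $\E_t\|y_t\|\le4\kappa$ and that $\sum_{t<t_*}(\|y_t\|-\E_t\|y_t\|)$ has variance at most $16\kappa^2H$. Chebyshev's inequality bounds the failure probability by $1/H\le p$.

Assume \eqref{eq:events} from now on. For $0\le j<l\le t_*$, sum \eqref{eq:step} over $j\le t<l$ and use $\eta H=\alpha\le1$. This gives $S_l-S_j\ge\eta\sum_{t=j}^{l-1}(\zeta-S_t)-\alpha\mathcal E$, where
\[
\mathcal E=\frac{6\Sigma}{\sqrt{pH}}+\frac{2+16\kappa}{\beta H}+\frac{\beta\Sigma^2}{2p}+\frac{8L\kappa^2}{pH}
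\le12\Sigma\sqrt{\frac\kappa{pH}}+\frac{8L\kappa^2}{pH}.
\]
By the choice of $H$, the first term on the right is at most $0.048\zeta$. Since $L\zeta\le\sigma^2$, the second is at most $8\cdot10^{-6}\zeta$. Therefore
\begin{equation}\label{eq:interval}
S_l\ge S_j+\eta\sum_{t=j}^{l-1}(\zeta-S_t)-\frac{\alpha\zeta}8\qquad(0\le j<l\le t_*).
\end{equation}

\paragraph{Conclusion.} Fix $1\le l\le t_*$. If $S_t<\zeta/2$ for all $t<l$, take $j=0$ in \eqref{eq:interval}. Since $S_0\ge\alpha\zeta/8$, we get $S_l\ge\eta l\zeta/2$. Otherwise, let $j<l$ be the last index with $S_j\ge\zeta/2$. The terms with $t>j$ are positive and $\eta\le1$, so
\[
S_l\ge(1-\eta)S_j+\eta\zeta-\zeta/8\ge3\zeta/8 .
\]
In both cases $S_l>0$. Taking $l=t_*$ shows that $t_*=H$ and $S_H\ge\min\{\alpha\zeta/2,3\zeta/8\}\ge\alpha\zeta/4$. The last inequality of \eqref{eq:events} now shows that the cap is not reached, so the procedure returns $x_H$. \qed

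\section{Proof of Theorem \ref{thm:upper}}

\paragraph{Accuracy.} Consider an active stage $k$ and put $\bar\theta=\theta_{k-1}$. By Lemma \ref{lem:warm}, with probability at least $1-p_k$ the warm-up gains at least $\tau\zeta_k/(12\kappa)\ge2^{-M}\zeta_k/8$. This is the hypothesis of Lemma \ref{lem:climb} for $\alpha=2^{-M}$. The conclusion of that lemma at scale $\alpha$ is its hypothesis at scale $2\alpha$. A union bound over the warm-up and the $M+1$ calls shows that $J(x)\ge J(\bar\theta)+\zeta_k/4$ with probability at least $1-5p_k$. Lemma \ref{lem:outer} gives $\E[\Delta(\theta_K)_+]\le\epsilon$.

\paragraph{Samples.} The following counts hold in every stage, active or not. In the warm-up, $\tau L/\lambda\ge1$, so $m=\cO(\kappa h^{3/2}/\zeta_k)$. The warm-up thus uses $\cO(\kappa^2h^3/(p_k\zeta_k^2))$ trajectories. The test uses $\cO(h^2/(p_k\zeta_k^2))$. Each of the $M+1$ calls to \textsc{Climb} has $\cO(\kappa^3h^3(M+1)/(p_k\zeta_k^2))$ steps, and a step uses $1+\E N=10\kappa^2$ trajectories on average. Moreover, $\zeta_K>4\epsilon/55$, so
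\[
\sum_{k=1}^K\frac1{p_k\zeta_k^2}\le\frac8{\zeta_K^2}\sum_{j\ge0}(4/5)^{j/2}=\cO(\epsilon^{-2}).
\]
As $M+1=\cO(\log(2\kappa h))$, the expected number of trajectories is $\cO(\kappa^5h^3\epsilon^{-2}\log^2(2\kappa h))$. The length of each trajectory is independent of the decision to draw it and has mean $h$. This gives the sample complexity.

\paragraph{Iterations.} Because of the cap, the iterates of \textsc{Climb} travel a total distance of at most $8\kappa\alpha$. They travel more than $\tau$ between consecutive changes of $\phi$, so a call uses at most $1+8\kappa\alpha/\tau$ iterations. The warm-up uses one and the test uses two. A stage therefore uses at most $M+4+16\kappa/\tau=\cO(\kappa\sqrt h)$ iterations, and there are $K=\cO(\log(2h/\epsilon))$ stages. \qed

\section{Proof of Theorem \ref{thm:lower}}

Symbols introduced in this section are local to it, and the parameter is not rescaled. Let $n=\lceil h\rceil$ and $m=\sqrt n$. We use a large absolute constant $\Gamma\ge2$. It is chosen first, then $h_0$ is chosen large, and then $c_0$ is chosen small. In particular, we assume $m\ge2\Gamma$. In Steps 1--4, the constants hidden by $\cO(\cdot)$ do not depend on $\Gamma$.

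\paragraph{Step 1: A family of thin bumps.}
Let $U$ be a maximal $m^{-1/2}$-separated subset of the unit sphere of $\R^5$. Comparing the areas of spherical caps shows that $|U|=\Theta(m^2)$. It also shows that a ball of radius $t\ge m^{-1/2}$ contains an $\cO(t^4)$ fraction of $U$. For $u\in U$ and $x\in\R^5$, define
\[
\ell_u(x)=\Gamma+2\ip ux,\qquad p_u(x)=\|x\|^2-\Big(1-\frac4m\Big)\ip ux^2,
\]
\[
q_u=\ell_u-p_u,\qquad f_u=q_u\mathbf 1\{p_u\le8\ell_u\},\qquad q^*=\Gamma+\frac m4 .
\]
The quadratic form $p_u$ satisfies $\frac4m\|x\|^2\le p_u(x)\le\|x\|^2$. Completing the square gives
\begin{equation}\label{eq:euler}
q_u(x)=q^*-p_u(x-mu/4),\qquad \ip{mu/4-x}{\nabla q_u(x)}=2(q^*-q_u(x)).
\end{equation}
We have $f_u\le(q_u)_+\le q^*$ and $|f_u(x)|\le7(\Gamma+2\|x\|)$. The last quantity is at most $40m$ when $\|x\|\le\sqrt5m$. We claim that
\begin{equation}\label{eq:thin}
\frac1{|U|}\sum_{u\in U}f_u(x)^2=\cO(\Gamma^2)\qquad\text{whenever }\|x\|\le\sqrt5m .
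\end{equation}
This is clear if $\|x\|\le\Gamma$. Otherwise $|f_u(x)|\le21\|x\|$, and $f_u(x)\ne0$ forces $\|x\|^2-\ip ux^2\le p_u(x)\le24\|x\|$. Such a $u$ is within distance $\sqrt{48/\|x\|}$ of one of the points $\pm x/\|x\|$. This radius is at least $m^{-1/2}$, so these $u$ form an $\cO(\|x\|^{-2})$ fraction of $U$. The claim follows.

\paragraph{Step 2: The MDPs and the policy class.}
There are two absorbing states, $+$ and $-$, each with a single action. Their rewards are $1$ and $0$, and all other rewards are $1/2$. A state-action pair is a \emph{lottery with bias $\beta$} if it stays in place with probability $\gamma$ and moves to $\pm$ with probability $(1-\gamma)(1\pm\beta)/2$. Set
\[
c=\frac{16\epsilon}{q^*}\le\frac{64\epsilon}m,\qquad
\delta=\frac{2(1-\gamma^2)c}{\gamma^{n+2}}=\cO\Big(\frac\epsilon{mh}\Big).
\]
For $u\in U$, the MDP $\mathcal M_u$ has the following further states.
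\begin{itemize}
\item The initial state is $o$. Its action ``enter'' leads to the state $(0,0)$. It also has an action for each $b\in U$, which is a lottery with bias $\gamma^{n+1}\delta q^*\mathbf 1\{b=u\}$.
\item A chain state $(i,z)$ has $0\le i<n$, and $z$ is a sum of $i$ vectors from $\{\pm1\}^5$. Its actions are $a\in\{\pm1\}^5$, and $a$ leads to $(i+1,z+a)$.
\item A leaf $(n,z)$ has a single action, which is a lottery with bias $\delta f_u(z/m)$.
\end{itemize}
Every bias has magnitude at most $40m\delta=\cO(\epsilon/h)$. This is at most $1/2$ when $c_0$ is small.

Let $\Phi(\theta)=\sum_{i=1}^5\log(2\cosh\theta_i)$ and $\varrho=1-e^{-1}$. Write $y=\nabla\Phi(\theta)=(\tanh\theta_i)_i$ and $\Lambda=\nabla^2\Phi(\theta)=\mathrm{diag}(1-y_i^2)$. At chain states and at $o$, define
\[
\pi_\theta(a\mid(i,z))=e^{\ip a\theta-\Phi(\theta)},\qquad
\pi_\theta(b\mid o)=\frac1{2|U|}e^{\varrho(\ip b\theta/4-\Phi(\theta))}.
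\]
Since $\Phi(\theta)\ge\|\theta\|$, the sum $\chi=\sum_{b\in U}\pi_\theta(b|o)$ is at most $1/2$. The action ``enter'' receives probability $1-\chi$. The three kinds of scores are $a-y$, $\varrho(b/4-y)$ and $-\nabla\chi/(1-\chi)$, and states with a single action have score zero. These scores and their derivatives are $\cO(1)$ on $\R^5$. This proves Assumption \ref{as:score}.

Call a value \emph{centered} when $h/2$ has been subtracted from it. Repeating a lottery with bias $\beta$ has centered value $\gamma\beta/(2(1-\gamma^2))$. Hence entering the chain and reaching the leaf $(n,z)$ has centered value $cf_u(z/m)\le cq^*$. Repeating the action $u$ at $o$ has centered value $cq^*$. The Bellman equation shows that the latter is optimal, and we let $\pi^*$ play $u$ at $o$. Thus
\begin{equation}\label{eq:opt}
J^*=h/2+cq^*=h/2+16\epsilon .
\end{equation}

\paragraph{Step 3: Locating $\Theta_0$.}
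Fix $u$ and drop it from the subscripts. Let $a_1,\dots,a_n$ be the chain actions under $\pi_\theta$, which are independent with mean $y$. Put
\[
X=\frac1m\sum_{i=1}^na_i,\qquad x=my,\qquad W=X-x,\qquad \bar f(\theta)=\E f(X).
\]
The vector $W$ has mean zero and covariance $\Lambda$, and $\E\|W\|^6=\cO(1)$ by Lemma \ref{lem:mart}(b). For any function $g$,
\begin{equation}\label{eq:lr}
\nabla_\theta\E g(X)=m\,\E[g(X)W].
\end{equation}
In particular, $\bar f=\cO(m)$ and $\nabla\bar f=\cO(m^2)$.

Let $\tilde J=(J-h/2)/c$. The Bellman equation at $o$ reads $\tilde J=(1-\chi)\bar f+\gamma^2\chi\tilde J+(1-\gamma^2)\pi_\theta(u|o)q^*$. Solving it gives
\[
\tilde J=\bar f+(1-\gamma^2)\frac{\pi_\theta(u|o)q^*-\chi\bar f}{1-\gamma^2\chi}.
\]
Since $1-\gamma^2=\cO(m^{-2})$, we obtain, for all $\theta$,
\begin{equation}\label{eq:Jf}
\tilde J=\bar f+\cO(1),\qquad \nabla\tilde J=\nabla\bar f+\cO(1)=\cO(m^2).
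\end{equation}

Call $\theta$ \emph{central} if $p(x)\le2\ell(x)$ and $\ell(x)\ge\Gamma/2$. We show that the cutoff in $f$ has little effect at a central $\theta$. Put $Z=1+\|W\|^2$. We have
\[
p(X)\le2p(x)+2p(W)\le4\ell(x)+2\|W\|^2,\qquad |\ell(X)-\ell(x)|\le2\|W\| .
\]
On the event $p(X)>8\ell(X)$, these inequalities give $\ell(x)<\|W\|^2/2+4\|W\|\le3Z$. On that event, therefore, $\Gamma\le6Z$ and $|q(X)|\le5\ell(x)+2\|W\|+2\|W\|^2\le18Z$. It follows that
\[
\E\big[(q(X)-f(X))^2\big]\le\E\big[(18Z)^2\cdot6Z/\Gamma\big]=\cO(1/\Gamma).
\]
For every $\theta$ we also have $\E q(X)=q(x)-\sum_ip(\mathbf e_i)(1-y_i^2)$, where $\mathbf e_i$ are the coordinate vectors. This last sum and its gradient in $\theta$ are $\cO(1)$. Now apply \eqref{eq:lr} with $g=q-f$, the Cauchy--Schwarz inequality and \eqref{eq:Jf}. At every central $\theta$,
\begin{equation}\label{eq:approx}
\tilde J=q(x)+\cO(1),\qquad \nabla\tilde J=m\Lambda\nabla q(x)+\cO(m/\sqrt\Gamma).
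\end{equation}

The point $\theta_0=0$ is central, so $\tilde J(\theta_0)=\Gamma+\cO(1)$. Suppose that $\theta$ is not central. If $p(x)>2\ell(x)$, then $p(X)\ge p(x)/2-\|W\|^2$ gives $q(X)\le2\|W\|+\|W\|^2$. If $\ell(x)<\Gamma/2$, then $q(X)\le\Gamma/2+2\|W\|$. In both cases, $f\le q_+$ and \eqref{eq:Jf} give $\tilde J(\theta)\le\Gamma/2+\cO(1)$. For large $\Gamma$, this is less than $\tilde J(\theta_0)$.

Thus every $\theta\in\Theta_0$ is central, and \eqref{eq:approx} gives $q(x)\ge\Gamma-\cO(1)\ge0$ there. By \eqref{eq:euler}, $4m\|y-u/4\|^2\le p(x-mu/4)\le q^*\le m$. We conclude that, on $\Theta_0$,
\begin{equation}\label{eq:loc}
0\le q^*-q(x)\le m,\qquad \|y\|\le3/4,\qquad \Lambda\succeq\tfrac7{16}I .
\end{equation}

\paragraph{Step 4: Assumptions \ref{as:bias} and \ref{as:fisher}.}
Under $\pi_\theta$, the occupancy of $o$ is $(1-\gamma)/(1-\gamma^2\chi)=\cO(1/h)$. The total occupancy of the chain states is
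\[
\gamma(1-\gamma^n)\frac{1-\chi}{1-\gamma^2\chi}=\varrho+\cO(1/h).
\]
Hence $F(\theta)=\varrho\Lambda+\cO(1/h)$. Since $7\varrho/16>1/4$, \eqref{eq:loc} gives $F\succeq I/4$ on $\Theta_0$ when $h_0$ is large. This proves Assumption \ref{as:fisher}. It also gives $F^{-1}=\varrho^{-1}\Lambda^{-1}+\cO(1/h)$ on $\Theta_0$.

The measure $\nu^*$ is supported on $(o,u)$ and on the two absorbing states. At the absorbing states, both the advantage and the score vanish. At $(o,u)$, the centered action value is $c(\gamma^2\tilde J+(1-\gamma^2)q^*)$. For $\theta\in\Theta_0$, \eqref{eq:approx} and \eqref{eq:loc} therefore give
\[
c^{-1}hA^{\pi_\theta}(o,u)=(1+\gamma)(q^*-\tilde J)=2(q^*-q(x))+\cO(1).
\]
On the other hand, \eqref{eq:Jf}, \eqref{eq:approx} and \eqref{eq:euler} give
\begin{align*}
c^{-1}\ip{\psi_\theta(o,u)}{\omega_\theta^*}
&=\varrho\ip{u/4-y}{F^{-1}\nabla\tilde J}
=\ip{u/4-y}{\Lambda^{-1}\nabla\tilde J}+\cO(m^2/h)\\
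&=\ip{mu/4-x}{\nabla q(x)}+\cO(m/\sqrt\Gamma)
=2(q^*-q(x))+\cO(m/\sqrt\Gamma).
\end{align*}
The residual at $(o,u)$ is thus $\cO(cm/\sqrt\Gamma)=\cO(\epsilon/\sqrt\Gamma)$. We fix $\Gamma$ so large that its magnitude is at most $\epsilon$. Assumption \ref{as:bias} then holds with $\eb=\epsilon^2$, and part (a) is proved.

\paragraph{Step 5: The information bound.}
From now on, $\Gamma$ is an absolute constant. Index the lotteries by $j$, and let $\beta_u(j)$ be the bias of lottery $j$ in $\mathcal M_u$. For every $j$,
\begin{equation}\label{eq:avg}
\frac1{|U|}\sum_{u\in U}\beta_u(j)^2=\cO(\delta^2)=\cO(\epsilon^2/h^3).
\end{equation}
For the leaves, this is \eqref{eq:thin}. For the lotteries at $o$, it follows from $(q^*)^2/|U|=\cO(1)$.

We first show that no policy is good for many $u$. Until absorption, the law of the process under a policy $\pi$ does not depend on $u$. Hence the centered value of $\pi$ in $\mathcal M_u$ equals $\frac h2\sum_jw_\pi(j)\beta_u(j)$, where
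\[
w_\pi(j)=\E\big[\gamma^{\text{absorption time}}\,\mathbf 1\{\text{absorbed from }j\}\big].
\]
These weights do not depend on $u$, and their sum is at most one. By Jensen's inequality and \eqref{eq:avg}, the average over $u$ of the squared centered value is $\cO(\epsilon^2/h)$. Say that $\pi$ \emph{succeeds for $u$} if its centered value in $\mathcal M_u$ is at least $8\epsilon$. Every policy then succeeds for at most an $\cO(1/h)$ fraction of $U$.

Consider an algorithm as in part (b) that uses at most $N$ samples in expectation on every $\mathcal M_u$. Its expected gap is at most $2\epsilon$. By \eqref{eq:opt} and Markov's inequality, its output on $\mathcal M_u$ succeeds for $u$ with probability at least $3/4$. Modify the algorithm to stop with an arbitrary output if it would exceed $4N$ samples. By Markov's inequality again, the success probability remains at least $1/2$.

Let $\mathbb P_u$ be the law of the transcript and output of the modified algorithm on $\mathcal M_u$. Let $\mathbb P_0$ be their law on the MDP in which all biases are zero. Only lotteries distinguish these MDPs. One sample from lottery $j$ contributes a Kullback--Leibler divergence of
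\[
-\frac1{2h}\log\big(1-\beta_u(j)^2\big)\le\frac{\beta_u(j)^2}h .
\]
Let $N_j$ be the expected number of samples from lottery $j$ under $\mathbb P_0$. These numbers do not depend on $u$, and $\sum_jN_j\le4N$. The chain rule and \eqref{eq:avg} give
\[
\frac1{|U|}\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\sum_j\frac{N_j}{h|U|}\sum_u\beta_u(j)^2=\cO(N\epsilon^2/h^4).
\]
Pinsker's inequality and Jensen's inequality now yield
\[
\frac12\le\frac1{|U|}\sum_u\mathbb P_u(\hat\pi\text{ succeeds for }u)\le\cO(1/h)+\cO\Big(\sqrt{N\epsilon^2/h^4}\Big).
\]
For large $h_0$, this forces $N\ge c_1h^4\epsilon^{-2}$, which proves part (b). \qed

\section{Auxiliary Lemmas}

\begin{lemma}[{Performance difference; \citealp[Lemma 2]{agarwal21}}]\label{lem:pdl}
For any policies $\pi$ and $\pi'$, we have $J^\pi-J^{\pi'}=h\,\E_{(s,a)\sim\nu^\pi}[A^{\pi'}(s,a)]$.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $Y_0,\dots,Y_n$ be a square-integrable martingale in a Euclidean space, and let $t>0$.
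\begin{enumerate}
\item[(a)] (Doob's inequality.) $\Pr(\max_i\|Y_i\|>t)\le\E\|Y_n\|^2/t^2$.
\item[(b)] \citep[Theorem 3.5]{pinelis} If $Y_0=0$ and the increments have norm at most $b$, then $\Pr(\|Y_n\|\ge t)\le2e^{-t^2/(2nb^2)}$. Consequently, $\E\|Y_n\|^j\le C_j(b\sqrt n)^j$, where $C_j$ depends only on $j$.
\end{enumerate}
\end{lemma}

\end{document}
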